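# Exact Rates for Nonparametric Least Squares Under Constant Coefficient Derivative Restrictions

Claude

*Autonomous unpublished manuscript*

This paper determines how much a linear restriction improves the rate of convergence in nonparametric regression. The regression function lies in a Sobolev ball on a cube and satisfies a known system of linear differential equations with constant coefficients. The system is arbitrary. The norm may involve any finite, downward closed set of derivatives that controls the supremum norm, and the leading case is the tensor product norm of Yatchew and Bos (1997). For design densities bounded above and away from zero, we find the exact order of the minimax mean squared error under normal errors, including its logarithmic factor. It is given by a volume computed from the complex zeros of the system. Restricted least squares attains this order for all errors with bounded conditional variance. Under the tensor product norm, the number of variables left by a restriction does not determine the rate. Additive separability can remove only logarithmic factors, whereas homogeneity in $q\ge2$ positive variables gives effective dimension $(q-1)/q$ and a known single index involving all $q$ variables gives $1/q$.

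Keywords: nonparametric regression, least squares, minimax rate, tensor product Sobolev space, derivative restrictions, additive separability, homogeneity, index models, demand theory

## 1. INTRODUCTION

This paper asks which restrictions make a regression function easier to estimate, and by how much. Yatchew and Bos (1997) estimate by least squares over a Sobolev ball, to which the implications of economic theory can be added. They bound the rate of convergence one restriction at a time. With $m$ derivatives and $q$ regressors their bound is $T^{-2m/(2m+q)}$, and separability replaces $q$ by the size of the largest group of variables. This agrees with the dimensionality reduction principle of Stone (1985), under which one counts the arguments of the functions that remain unknown.

Their norm, however, has a special form. To simplify computation it includes derivatives up to order $m$ in every variable simultaneously. The optimal rate over such a ball is known to be the one-variable rate up to a logarithmic factor, before any restriction is imposed (Lin (2000)). It might seem that little is left for economic theory to contribute.

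We show that restrictions can raise the exponent above its one-variable value, and we calculate the gain for every linear restriction $M(D)f=0$ with constant coefficients. Consider the exponential solutions $be^{\zeta\cdot x}$ whose Sobolev norm is at most about $R$ times their $L_2$ norm. For each subset of the coordinates, measure the volume of the pure oscillations that these solutions display in those coordinates. The sum of the volumes has order $R^\kappa(\log R)^\gamma$ for a rational $\kappa$ and an integer $\gamma$. If the design density is bounded above and away from zero and the errors are normal, the minimax mean squared error has exact order

$$\big((\log T)^\gamma/T\big)^{2/(2+\kappa)}.\tag{1.1}$$

The restricted least squares estimator attains it. No condition such as ellipticity is placed on the system, and its order may exceed the number of derivatives in the norm.

Section 2 states the main result, which counts the degrees of freedom of a restricted Sobolev space. Section 3 derives (1.1). Section 4 evaluates the exponents for index models, significance, additive separability, homogeneity, equations in two variables and homothetic demand. Proofs are in Appendix 1, and two algebraic facts that they use are in Appendix 2.

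Several literatures are relevant. Stoker (1989) studies economic hypotheses expressed as linear derivative restrictions. Under isotropic smoothness, Stone (1985, 1994) treats additive and interaction models, and Tripathi and Kim (2003) treat homogeneous functions. Lin (2000) obtains the tensor product rates for interaction models. Approximation in unrestricted spaces of mixed smoothness is surveyed by Dũng, Temlyakov and Ullrich (2018).

The closest work on general differential restrictions concerns physics-informed regression. Doumèche, Bach, Biau and Boyer (2024a,b) reduce the rate to an eigenvalue problem, which they solve in a univariate example and otherwise approximate numerically. Doumèche (2026) obtains bounds in which $q-1$ replaces $q$ for elliptic and low order hyperbolic equations. He assumes isotropic smoothness, and allows the equation to hold only approximately, which we do not. Koshizuka and Sato (2025) count the free parameters of a discretized model.

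The description of solutions by exponentials is due to Ehrenpreis (1970) and Palamodov (1970), and Härkönen, Lange-Hegermann and Raiţă (2023) use it to construct Gaussian process priors. Counting eigenvalues by boxes in position and frequency is a classical idea; see Fefferman (1983). We know of no earlier rate formula for general restrictions under mixed smoothness.

Throughout, $\|\cdot\|$ is the $L_2$ norm and $\mathrm i=\sqrt{-1}$. Positive constants $c,C$ may change from line to line. They may depend on the restriction, the norm and the constants in the assumptions, but not on $R$ or $T$. We write $a\asymp b$ if $ca\le b\le Ca$ for large $R$ or $T$.

## 2. RESTRICTED SOBOLEV SPACES

Let $Q=(0,1)^q$. Let $A\subset\mathbb N^q$ be a finite set which contains the unit vectors and is downward closed: if $\alpha\in A$ and $\beta\le\alpha$ coordinatewise, then $\beta\in A$. Let $\mathcal H^A$ be the Hilbert space of functions $f:Q\to\mathbb R^p$ with finite norm

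$$\|f\|_{Sob}^2=\sum_{\alpha\in A}\|D^\alpha f\|^2.\tag{2.1}$$

The *tensor product norm* has $A=\{0,\dots,m\}^q$. The *isotropic norm* has $A=\{\alpha:\alpha_1+\dots+\alpha_q\le m\}$.

Let $M$ be a matrix of real polynomials in $q$ variables, with $p$ columns. Define

$$X=\{f\in\mathcal H^A:M(D)f=0\text{ in }Q\},\qquad V=\{\zeta\in\mathbb C^q:\ker M(\zeta)\ne\{0\}\}.\tag{2.2}$$

The equation is understood in the sense of distributions, so $X$ is a closed subspace. The algebraic set $V$ consists of the exponents of the exponential solutions. We assume that it is nonempty, since otherwise $X=\{0\}$.

The imbedding of $X$ in $L_2$ is compact. Let $\varrho_1\ge\varrho_2\ge\cdots$ be its singular values, and let $n(R)$ be the number that are at least $1/R$. Equivalently, $n(R)$ is the largest dimension of a subspace of $X$ on which $\|f\|_{Sob}\le R\|f\|$. This number is unchanged if we pass to complex valued solutions and complex dimension.

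Put

$$\omega(\zeta)=\max_{\alpha\in A}|\zeta^\alpha|,\qquad V_R=\{\zeta\in V:\omega(\zeta)\le R\}.$$

For $I\subset\{1,\dots,q\}$ let $\pi_I\zeta=(\zeta_j)_{j\in I}$, and define

$$v_I(R)=\operatorname{vol}\{\xi\in\mathbb R^I:\mathrm i\xi\in\pi_IV_R\},\qquad v(R)=\sum_Iv_I(R).\tag{2.3}$$

Here vol is Lebesgue measure on $\mathbb R^I$, and $v_\emptyset=1$.

**THEOREM 2.1:** *For every $A$ and $M$ as above there are constants such that, for all large $R$,*

$$c\,v(cR)\le n(R)\le C\,v(CR).\qquad\blacksquare$$

The coordinates outside $I$ are allowed to be complex. The corresponding solutions oscillate along a face of the cube and may decay away from it. Section 4.3 gives an example in which these solutions determine the rate.

The lower bound follows from the orthogonality of exponentials. For the upper bound we expand a solution in local Fourier series on boxes that shrink towards the faces of the cube. Retaining all frequencies close to $V$ would count the same solution on many scales and lose powers of $\log R$. The main step shows that, near a face, a scale is needed only if it matches the real part of an exponent in $V$. A second step converts the resulting count of complex exponents into the real volumes (2.3).

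**THEOREM 2.2:** *There are a rational number $\kappa\ge0$ and an integer $\gamma\ge0$, depending only on $A$ and $V$, such that*

$$n(R)\asymp v(R)\asymp R^\kappa(\log R)^\gamma.\qquad\blacksquare$$

## 3. RESTRICTED SOBOLEV LEAST SQUARES

### 3.1 Estimation

The model, which may have several equations, is

$$y_t=f_o(x_t)+\upsilon_t,\qquad t=1,\dots,T.\tag{3.1.1}$$

**ASSUMPTIONS FOR THE RESTRICTED MODEL:** *i) The pairs $(x_t,\upsilon_t)$ are i.i.d., and $x_t$ has a density on $Q$ that is bounded above and away from zero; ii) $E(\upsilon_t\mid x_t)=0$ and $E(|\upsilon_t|^2\mid x_t)\le\sigma^2$; iii) the elements of $\mathcal H^A$ are continuous and satisfy $\sup|f|\le C\|f\|_{Sob}$; iv) $f_o\in\bar{\mathfrak F}$, a closed convex subset of $\{f\in X:\|f\|_{Sob}^2\le L\}$.* ■

Condition iii) holds for the tensor product norm for every $m\ge1$ and every $q$. It holds for the isotropic norm if $m>q/2$. The set $\bar{\mathfrak F}$ may incorporate inequality constraints, or a separate norm bound for each equation.

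**THEOREM 3.1.1:** *Under these assumptions, let $\hat f$ be a measurable minimizer of $\sum_t|y_t-f(x_t)|^2$ over $\bar{\mathfrak F}$. Then for $T\ge2$,*

$$\sup_{f_o\in\bar{\mathfrak F}}E\|\hat f-f_o\|^2\le C\big((\log T)^\gamma/T\big)^{2/(2+\kappa)}.\qquad\blacksquare$$

The estimator does not use $\kappa$ or $\gamma$. When $\bar{\mathfrak F}$ is the whole restricted ball, it solves the quadratic problem of Yatchew and Bos (1997, Section 3) with each representor replaced by its projection on $X$.[1]

### 3.2 Optimality

**THEOREM 3.2.1:** *Suppose in addition that $\bar{\mathfrak F}$ contains a ball of $X$ of positive radius, and that the errors are independent of the regressors and normal with a fixed nonsingular covariance matrix. Then*

$$\inf_{\tilde f}\sup_{f_o\in\bar{\mathfrak F}}E\|\tilde f-f_o\|^2\asymp\big((\log T)^\gamma/T\big)^{2/(2+\kappa)},$$

*where the infimum is over all estimators.* ■

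We call this the optimal rate.

## 4. PARTICULAR RESTRICTIONS

In this section the norm is the tensor product norm. Put $d=m\kappa$, so that the optimal rate is

$$\big((\log T)^\gamma/T\big)^{2m/(2m+d)}.$$

We call $d$ the effective dimension.

### 4.1 Index Models, Significance and Additive Separability

Let $f(x)=g(Bx)$, where $B$ is a known nonzero matrix with row space $E\subset\mathbb R^q$. The restriction is that derivatives in directions orthogonal to $E$ vanish, so $V=E+\mathrm iE$. For a set $S$ of regressors define

$$e(S)=\dim\{\xi\in E:\xi_j=0\text{ for all }j\notin S\}.$$

This is the number of independent indices that involve only the regressors in $S$.

**THEOREM 4.1.1:** *Suppose $V=E+\mathrm iE$ for a nonzero subspace $E\subset\mathbb R^q$. Then*

$$d=\max_{S\ne\emptyset}\frac{e(S)}{|S|},\tag{4.1.1}$$

*and $\gamma+1$ is the largest number of sets in a strictly increasing chain of maximizers. If $V$ is a finite union of such spaces, the optimal rate is the slowest of their rates.* ■

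Significance and partial linearity make $E$ a coordinate subspace. Additive separability into groups $x_a,x_b$ is the system $D_jD_lf=0$ for $j\in a$, $l\in b$, for which $V$ is a union of two coordinate subspaces. The theorem gives the following values.

| Model | $d$ | $\gamma$ |
|---|---|---|
| Unrestricted | $1$ | $q-1$ |
| Only $k\ge1$ regressors matter, or the others enter linearly | $1$ | $k-1$ |
| Additive in groups of sizes $q_a,q_b$ | $1$ | $\max(q_a,q_b)-1$ |
| One index with $k$ nonzero coefficients | $1/k$ | $0$ |
| $k<q$ indices, all $k\times k$ minors of $B$ nonzero | $k/q$ | $0$ |

The first three rows agree with the rates known from Lin (2000). The last follows from $e(S)=\max(0,|S|-q+k)$. By (4.1.1), an index restriction raises the exponent of $T$ exactly when $E$ contains no coordinate axis.

The source of the gain can be seen in $f=g(x_1+x_2)$. Here $D_1^mD_2^mf=g^{(2m)}$, so the restriction turns a bound on a cross derivative into additional smoothness of $g$. Under the isotropic norm this does not happen: (2.3) gives $v(R)\asymp R^{\dim E/m}$, which is Stone's count.

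### 4.2 Homogeneity

Because $A$ is downward closed, a smooth invertible change of each coordinate separately, on the closed cube, replaces (2.1) by an equivalent norm. So does multiplication of $f$ by a smooth positive function. Sections 2 and 3 therefore cover every restriction that has constant coefficients after such changes.

Let the domain be a closed box in $(0,\infty)^q$, $q\ge2$, and let $f$ be homogeneous of known degree $\rho$. In logarithmic coordinates, rescaled to the unit cube, $f/x_1^\rho$ is constant in a direction with no zero component. This is the last row of the table with $k=q-1$.

**PROPOSITION 4.2.1:** *For homogeneous functions of known degree on such a box, $d=(q-1)/q$ and $\gamma=0$.* ■

With ten inputs, constant returns to scale leaves an unknown function of nine variables. In the tensor product ball it nevertheless yields a faster rate than the exclusion of nine of the ten inputs.

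### 4.3 Equations in Two Variables

Let $q=2$ and let $V$ be a curve. Outside a bounded set, $V$ is a finite union of branches, each parametrized by convergent Laurent series on a punctured disc. On a given branch let $a_j\ge0$ be the order of the pole of $\zeta_j$.

**PROPOSITION 4.3.1:** *In this case $\gamma=0$, and $d$ is the largest value of $\max(a_1,a_2)/(a_1+a_2)$ over the branches.* ■

The wave and Laplace equations give $d=1/2$. The equation $D_1^af=D_2^bf$, with $a,b\ge1$, gives $\max(a,b)/(a+b)$.

The Black–Scholes equation with known constant interest rate and positive volatility has constant coefficients in time and log price. Its pole orders are $2$ and $1$, so $d=2/3$ and the optimal rate is $T^{-3m/(3m+1)}$. Solutions that oscillate in log price would account only for $d=1/3$. The rate is set by solutions that oscillate in time and concentrate near the ends of the price range.

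### 4.4 Monotonicity, Concavity and Homothetic Demand

The norm bounds first derivatives uniformly if $m\ge2$, and second derivatives if $m\ge3$. In these respective cases, suppose some function in the interior of the restricted ball satisfies the derivative inequalities for monotonicity or concavity with a uniform margin. The constrained set then contains a ball of $X$, and by Theorem 3.2.1 the inequalities do not alter the optimal rate.

Now let $f=(f_1,\dots,f_q)'$ be the expenditure shares of $q\ge2$ goods, as functions of log prices $x\in Q$. Homothetic utility maximization requires

$$\sum_jf_j=1,\qquad\sum_lD_lf_j=0,\qquad D_lf_j=D_jf_l,\tag{4.4.1}$$

$$f\ge0,\qquad Df+ff'-\operatorname{diag}(f)\ \text{ negative semidefinite}.\tag{4.4.2}$$

**PROPOSITION 4.4.1:** *Let $m\ge2$ and $L>1/q$, and let the design and errors be as in Theorem 3.2.1. Over the share systems satisfying (4.4.1), (4.4.2) and $\|f\|^2_{Sob}\le L$, the optimal rate is $T^{-2m/(2m+1-1/q)}$, and least squares attains it.* ■

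The whole gain comes from homogeneity. Symmetry and negativity do not change even the logarithmic factor.

## 5. CONCLUDING REMARKS

The value of a restriction depends on how it combines with the smoothness assumption, and (2.3) measures the combination. Under isotropic smoothness, separability is powerful and homogeneity saves one variable. Under tensor product smoothness the ranking is reversed.

The restriction has been assumed known, and the constants in our bounds are neither explicit nor uniform over restrictions.[2] The results do not cover nonlinear equalities such as multiplicative separability, or variable coefficients that cannot be removed as in Section 4.2.

## FOOTNOTES

1. Finitely many constraints suffice for each $T$. Impose $M(D)f=0$ only against the first $k$ members of a dense sequence of test functions. The resulting subspaces decrease to $X$, so their projections converge strongly. The imbedding in $L_2$ is Hilbert–Schmidt, so the sum in (A.4) below converges to its value for $X$. We give no bound on the required $k$.

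2. The exponents themselves are discontinuous. By Theorem 4.1.1, $d$ jumps when a coefficient of a single index reaches zero.

## APPENDIX 1 - PROOFS

**COMMENT:** Lemmas 1 to 6 give the upper bound in Theorem 2.1. Functions in them are complex valued. Let $\mathcal I\subset\mathbb C[\zeta]$ be the ideal generated by the $p\times p$ minors of $M$. Its zero set is $V$. By Cramer's rule, each component $u$ of a solution satisfies $P(D)u=0$ for all $P\in\mathcal I$.

A *cell* is a pair $\mathsf c=(\delta,\nu)$ with $\delta\in\{1,\frac12,\frac14,\dots\}^q$ and $\nu\in\mathbb Z^q$. Products and quotients of vectors are coordinatewise. Put

$$N_j(\mathsf c)=(1+|\nu_j|)/\delta_j,\qquad\omega(\mathsf c)=\omega(N(\mathsf c)).$$

Fix a nonnegative $\chi\in C_c^\infty(\frac18,1)$ that equals one on $[\frac14,\frac12]$, and write $\chi^\otimes(s)=\prod_j\chi(s_j)$. For a scalar $u\in L_2(Q)$, extended by zero, define

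$$u_{\mathsf c}(s)=(\delta_1\cdots\delta_q)^{1/2}u(\delta s)e^{-2\pi\mathrm i\nu\cdot s},\qquad a_{\mathsf c}(u)=\int u_{\mathsf c}\chi^\otimes.$$

Parseval's identity gives $\sum_\nu|a_{\mathsf c}(u)|^2=\int|u(x)|^2\chi^\otimes(x/\delta)^2dx$. Hence

$$\int_{(0,1/2)^q}|u|^2\le\sum_{\mathsf c}|a_{\mathsf c}(u)|^2\le C\|u\|^2.\tag{A.1}$$

Let $\mathcal I_{\mathsf c}$ be the ideal obtained from $\mathcal I$ by substituting $\zeta=(z+2\pi\mathrm i\nu)/\delta$. If $\mathcal I$ annihilates $u$ in $Q$, then $\mathcal I_{\mathsf c}$ annihilates $u_{\mathsf c}$ in $Q_\delta=\prod_j(0,1/\delta_j)$. ■

**LEMMA 1:** There is $\theta\in(0,1)$ such that, for every scalar $u$ with finite norm (2.1),

$$\sum_{\mathsf c}\omega(\mathsf c)^{2\theta}|a_{\mathsf c}(u)|^2\le C\|u\|^{2-2\theta}\|u\|_{Sob}^{2\theta}.$$

**PROOF:** First let $q=1$ and $0<\tau<\frac12$. For an interval $J$ write $[u]_J^2=\int_J\int_J|u(x)-u(x')|^2|x-x'|^{-1-2\tau}dx\,dx'$. The Fourier description of the periodic $H^\tau$ norm, applied to $\chi u_{(\delta,0)}$ and rescaled, gives

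$$\sum_\nu N(\mathsf c)^{2\tau}|a_{\mathsf c}(u)|^2\le C\delta^{-2\tau}\int_{\delta/8}^\delta|u|^2+C[u]^2_{(\delta/8,\delta)}.$$

Sum over $\delta$ and use Hardy's inequality $\int_0^1|u|^2x^{-2\tau}dx\le C\|u\|^2_{H^\tau}$, valid for $\tau<\frac12$. We obtain

$$\sum_{\mathsf c}N(\mathsf c)^{2\tau}|a_{\mathsf c}(u)|^2\le C\|u\|_{H^\tau}^2.$$

By (A.1) this also holds for $\tau=0$.

Let $\Lambda_k$ be the positive self-adjoint operator on $L_2(0,1)$ with domain $H^k$ and $\|\Lambda_ku\|^2=\sum_{l\le k}\|D^lu\|^2$. The domain of $\Lambda_k^\theta$ is $H^{k\theta}$, with equivalent norms. (For this and Hardy's inequality see Lions and Magenes (1972, Chapter 1).) Choose $\theta$ so that $\alpha_j\theta\le\frac14$ for all $\alpha\in A$ and all $j$.

Now let $q$ be arbitrary, fix $\alpha\in A$ and put $\Lambda=\bigotimes_j\Lambda_{\alpha_j}$. A tensor product of bounded Hilbert space operators is bounded. Together with Hölder's inequality for the spectral measure of $\Lambda$, this gives

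$$\sum_{\mathsf c}\big(N(\mathsf c)^\alpha\big)^{2\theta}|a_{\mathsf c}(u)|^2\le C\|\Lambda^\theta u\|^2\le C\|u\|^{2-2\theta}\|\Lambda u\|^{2\theta}.$$

Finally $\|\Lambda u\|^2=\sum_{\beta\le\alpha}\|D^\beta u\|^2\le\|u\|^2_{Sob}$. Sum over $\alpha\in A$. ■

Let $\mathcal T_q=C_c^\infty((\frac18,\infty)^q)$ and $w(s)=(s_1\cdots s_q)^{1/4}$. On $\mathcal T_q$ use the norm

$$\|h\|_*^2=\sum_{\beta\in\{0,1\}^q}\|D^\beta(wh)\|^2_{L_2(\mathbb R^q)}.$$

The norm of a tensor product of univariate functions is the product of their norms.

**LEMMA 2:** Suppose $h_{\mathsf c}\in\mathcal T_q$ and $\|h_{\mathsf c}\|_*\le\eta$ for every cell. Then $\sum_{\mathsf c}|\int u_{\mathsf c}h_{\mathsf c}|^2\le C\eta^2\|u\|^2$, where $C$ depends only on $q$.

**PROOF:** Let $U_\delta$ equal $u_{(\delta,0)}/w$ on $(\frac18,\infty)^q$ and zero elsewhere, and let $\hat U_\delta$ be its Fourier transform. By Plancherel's identity and the Cauchy–Schwarz inequality,

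$$\Big|\int u_{\mathsf c}h_{\mathsf c}\Big|^2\le C\eta^2\int|\hat U_\delta(\xi)|^2\prod_j\big(1+(\xi_j-2\pi\nu_j)^2\big)^{-1}d\xi.$$

The sum of the right side over $\nu$ is at most $C\eta^2\|U_\delta\|^2$, and

$$\|U_\delta\|^2=\int_Q|u(x)|^2\prod_j(\delta_j/x_j)^{1/2}1\{\delta_j<8x_j\}\,dx.$$

The sum of the last product over $\delta$ is a product of geometric series, bounded uniformly in $x$. ■

**LEMMA 3:** If $F$ is a nonzero univariate polynomial whose roots all lie on the imaginary axis, then $F(-D)\mathcal T_1$ is dense in $\mathcal T_1$ for $\|\cdot\|_*$.

**PROOF:** The range $F(-D)\mathcal T_1$ consists of the $h\in\mathcal T_1$ with $\int hg=0$ for all solutions $g$ of $F(D)g=0$. These solutions form a finite dimensional space. If the range were not dense, the Hahn–Banach theorem would therefore give a nonzero solution $g$ for which $h\mapsto\int hg$ is bounded.

Write $g=\sum_lg_l(s)e^{\mathrm i\tau_ls}$ with distinct real $\tau_l$, polynomials $g_l$, and $g_1\ne0$. For $K\ge1$ let $h_K(s)=K^{-1}\chi(s/K)e^{-\mathrm i\tau_1s}$. Then $\|h_K\|_*=O(K^{-1/4})$. Repeated integration by parts in the terms $l\ne1$ gives

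$$\int h_Kg=\int\chi(s)g_1(Ks)\,ds+o(1).$$

This does not tend to zero, so the functional is unbounded. ■

Given $\eta>0$, call a cell *negligible* if there are $P\in\mathcal I_{\mathsf c}$ and $\varphi\in\mathcal T_q$, with support in $Q_\delta$, such that

$$\|\chi^\otimes-P(-D)\varphi\|_*\le\eta.\tag{A.2}$$

Call the other cells *essential*.

**LEMMA 4:** For each $\eta>0$ there is $K\ge1$ such that, for every essential cell, $\mathcal I_{\mathsf c}$ has a zero $z$ with

$$|z|\le K,\qquad\delta_j+|\operatorname{Re}z_j|\ge1/K\quad\text{for all }j.$$

**PROOF:** Otherwise, for each $n$ there is an essential cell $\mathsf c_n$ for which the assertion fails with $K=n$. We use the notation of Appendix 2. The cells define elements $\delta,\nu$ of $\mathbb K^q$. Let $\mathcal J\subset\mathbb K[z]$ be generated by the polynomials $P((z+2\pi\mathrm i\nu)/\delta)$, with $P$ in a finite generating set of $\mathcal I$. Put $J=\{j:\lim\delta_j=0\}$.

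Let $a$ be a zero of $\mathcal J_0$. By Lemma 7, it is the limit of a bounded sequence $z^n$ such that $z^n$ is a zero of $\mathcal I_{\mathsf c_n}$ for almost all $n$. The choice of $\mathsf c_n$ forces $\min_j(\lim\delta_j+|\operatorname{Re}a_j|)=0$. Thus $\prod_{j\in J}\operatorname{Re}z_j$ vanishes on the zero set of $\mathcal J_0$.

The regular points of an irreducible component of that zero set form a connected complex manifold. A product of real analytic functions vanishes there identically only if one factor does, and a holomorphic function with zero real part is constant. Hence each component lies in a hyperplane $z_j=\mathrm i\tau$ with $j\in J$ and $\tau$ real. By the Nullstellensatz, $\mathcal J_0$ contains a polynomial

$$F(z)=\prod_{j\in J}F_j(z_j),$$

where each $F_j$ is nonzero and has only imaginary roots. If $\mathcal J_0$ has no zeros, take $F=1$. By the definition of $\mathcal J_0$, there are $P_n\in\mathcal I_{\mathsf c_n}$ of bounded degree whose coefficients converge, along the ultrafilter, to those of $F$.

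Put $\varphi_j=\chi$ for $j\notin J$. By Lemma 3 we can choose $\varphi_j\in\mathcal T_1$ for $j\in J$ so that $\varphi=\bigotimes_j\varphi_j$ satisfies $\|\chi^\otimes-F(-D)\varphi\|_*<\eta$. For almost all $n$, the same inequality holds with $P_n$ in place of $F$, and the support of $\varphi$ lies in the box $Q_\delta$ belonging to $\mathsf c_n$. Such a cell is negligible, which is a contradiction. ■

Let $\mu$ be the measure on $\mathbb C$ with density $(1+|\operatorname{Re}t|)^{-2}$, and let $\lambda$ be length measure on the imaginary axis. Write $\mu^I,\lambda^I$ for the product measures on $\mathbb C^I$. A term with no coordinates is assigned the value one.

**LEMMA 5:** For fixed $\eta$, the number of essential cells with $\omega(\mathsf c)\le R$ is at most $C\sum_I\mu^I(\pi_IV_{CR})$.

**PROOF:** For each essential cell take $z$ from Lemma 4, and put

$$\zeta^{\mathsf c}=(z+2\pi\mathrm i\nu)/\delta\in V,\qquad B_{\mathsf c}=\{\zeta:|\delta(\zeta-\zeta^{\mathsf c})|<1/(2K)\}.$$

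On $B_{\mathsf c}$ we have

$$\frac1{2K}\le\delta_j(1+|\operatorname{Re}\zeta_j|)\le K+2,\qquad|\delta_j\zeta_j-2\pi\mathrm i\nu_j|\le K+1.\tag{A.3}$$

Given $\zeta$, these inequalities leave boundedly many choices of $\delta$ and then of $\nu$. So the sets $B_{\mathsf c}$ have bounded overlap. They also imply $\omega(\zeta)\le C\omega(\mathsf c)$ on $B_{\mathsf c}$.

Fix an irreducible component $W$ of $V$, of dimension $k$, and count the cells with $\zeta^{\mathsf c}\in W$. If $k=0$, bounded overlap suffices. For $k\ge1$ we use two classical facts (Chirka (1989, Sections 13–15)):

- By Lelong's inequality, an analytic set of pure dimension $k$ through the centre of a ball of radius $r$ has $2k$-dimensional volume at least $\pi^kr^{2k}/k!$ in that ball.
- By Wirtinger's theorem, this volume is the sum of the volumes of its projections on the $k$-dimensional coordinate spaces, counted with multiplicity.

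Apply these in the coordinates $\delta\zeta$. By (A.3), the density of $\mu$ at $\zeta_j$ is at least $c\delta_j^2$ on $B_{\mathsf c}$. Therefore

$$\sum_{|I|=k}\int\#\{\zeta\in W\cap B_{\mathsf c}:\pi_I\zeta=t\}\,d\mu^I(t)\ge c.$$

For $|I|=k$, almost every fibre of $\pi_I$ on $W$ has at most $\deg W$ points. Sum over the cells using bounded overlap, and then over the finitely many components. ■

**LEMMA 6:** For every $I$ and $R\ge1$, $\mu^I(\pi_IV_R)\le Cv(CR)$.

**PROOF:** *a) One coordinate.* Fix $j$ and a set $I'$ not containing $j$. For $\zeta'\in\mathbb C^{I'}$ put

$$Z_R=\{\zeta_j:\zeta\in V_R,\ \pi_{I'}\zeta=\zeta'\}.$$

We show that $\mu(Z_R)\le C+4\lambda(Z_{CR})$, with $C$ independent of $\zeta'$ and $R$.

Partition $\mathbb C$ into the tiles

$$\{t:\ell\le1+|\operatorname{Re}t|<2\ell,\ \ b\ell\le\operatorname{Im}t<(b+1)\ell\},\qquad\ell=1,2,4,\dots,\quad b\in\mathbb Z.$$

Each tile has $\mu$-measure one. Call $\ell$ its size and $\mathrm i[b\ell,(b+1)\ell)$ its base.

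*Claim.* There is a constant $C$ such that, whenever a tile of size $\ell$ meets a connected subset of $Z_R$ of diameter at least $\ell/4$, the set $Z_{CR}$ contains at least half of its base.

Suppose the claim fails for $C=n$, with data $R_n,\zeta'_n,\ell_n,b_n$. Regard these sequences as elements $R,\zeta',\ell,b$ over the field $\mathbb K$ of Appendix 2. Let $G$ be the set of $t\in\mathcal O$ for which there is a zero $\zeta\in\mathbb K^q$ of $\mathcal I$ with

$$\pi_{I'}\zeta=\zeta',\qquad\zeta_j=\ell(t+\mathrm ib),\qquad\zeta^\alpha\in R\,\mathcal O\ \text{ for all }\alpha\in A.$$

This set is definable. In the coordinate $t$, the $n$-th connected set contains a point $t_n^0$ with $|t_n^0|\le3$. By connectedness it also contains a point at distance $r$ from $t_n^0$, for every $r\in[0,\frac18)$. Each $r$ gives an element of $G$, and different values of $r$ give different limits. By Lemma 8, $G$ contains every $t\in\mathcal O$ whose limit avoids a certain finite set.

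Choose a compact subset of $\mathrm i[0,1)$, of length greater than $\frac12$, that avoids this finite set. For each $n$ it contains a point $t_n$ such that $\ell_n(t_n+\mathrm ib_n)$ is outside the set $Z_{nR_n}$ belonging to $\zeta_n'$. But the sequence $(t_n)$ belongs to $G$. Hence there is a fixed $C'$ such that this point lies in $Z_{C'R_n}$ for almost all $n$. The contradiction proves the claim.

At most $2\lambda(Z_{CR})/\ell$ tiles of size $\ell$ have half of their base in $Z_{CR}$. All such tiles together therefore have $\mu$-measure at most $4\lambda(Z_{CR})$.

By the claim, a connected component of $Z_R$ not covered by these tiles meets a tile of some size $\ell$ and has diameter less than $\ell/4$. Its $\mu$-measure is at most $\pi(\ell/4)^2(3\ell/4)^{-2}<1$. The sets $Z_R$ form a semialgebraic family indexed by $(R,\zeta')$, so their number of components is bounded (Bochnak, Coste and Roy (1998, Section 9.3)). This proves a).

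*b) All coordinates.* For disjoint $I,J$ let $H(I,J,R)=(\mu^I\times\lambda^J)(\pi_{I\cup J}V_R)$. Take $j\in I$ and $I'=(I\cup J)\setminus\{j\}$, and integrate the inequality of a) over $\zeta'\in\pi_{I'}V_R$. Fubini's theorem gives

$$H(I,J,R)\le C\,H(I\setminus\{j\},J,R)+4H(I\setminus\{j\},J\cup\{j\},CR).$$

Since $H(\emptyset,J,R)=v_J(R)$, induction on $|I|$ completes the proof. ■

**PROOF OF THEOREM 2.1:** *Upper bound.* Fix $\varepsilon<1/(p2^q)$. Let $u$ be a scalar function annihilated by $\mathcal I$, with $\|u\|\le1$ and $\|u\|_{Sob}\le R$.

By Lemma 1, the cells with $\omega(\mathsf c)>C_1R$ contribute at most $\varepsilon/2$ to the sum in (A.1) if $C_1$ is large. For a negligible cell, $\int u_{\mathsf c}P(-D)\varphi=0$, and so

$$a_{\mathsf c}(u)=\int u_{\mathsf c}\big(\chi^\otimes-P(-D)\varphi\big).$$

By (A.2) and Lemma 2, the negligible cells contribute at most $\varepsilon/2$ if $\eta$ is small. Neither $C_1$ nor $\eta$ depends on $R$. By Lemmas 5 and 6, at most $Cv(CR)$ cells remain. If their coefficients vanish, then $\int_{(0,1/2)^q}|u|^2\le\varepsilon$.

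Reflecting a coordinate of the cube changes the sign of that coordinate in $V$ and leaves $v$ unchanged. We can therefore repeat the argument at all $2^q$ corners and for all $p$ components. This produces at most $Cv(CR)$ linear functionals. If they all vanished at a solution with $\|f\|=1$ and $\|f\|_{Sob}\le R$, we would have $1\le p2^q\varepsilon$. Thus they are jointly injective on any subspace of solutions on which $\|f\|_{Sob}\le R\|f\|$, and $n(R)\le Cv(CR)$.

*Lower bound.* Fix $I\ne\emptyset$. By averaging over translations, some translate of $2\pi\mathbb Z^I$ contains at least $(2\pi)^{-|I|}v_I(R)$ points $\xi$ with $\mathrm i\xi\in\pi_IV_R$. For each such point choose $\zeta\in V_R$ above $\mathrm i\xi$ and a nonzero $b\in\ker M(\zeta)$, and form the solution $be^{\zeta\cdot x}$.

For two different points, some $j\in I$ has $\zeta_j+\overline{\zeta_j'}\in2\pi\mathrm i\mathbb Z\setminus\{0\}$. Integration in $x_j$ shows that the two solutions are orthogonal in both norms. Hence $\|f\|^2_{Sob}\le|A|R^2\|f\|^2$ on their span, and

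$$n(|A|^{1/2}R)\ge(2\pi)^{-|I|}v_I(R).$$

For $I=\emptyset$ and large $R$, a single exponential gives the same inequality. ■

**PROOF OF THEOREM 2.2:** The sets in (2.3) are bounded and form semialgebraic families in $R$. By Comte, Lion and Rolin (2000), the volume of such a family is a polynomial in globally subanalytic functions of $R$ and logarithms of positive such functions. A globally subanalytic function of one variable has a convergent Puiseux expansion at infinity. So for large $R$, $v(R)$ is a polynomial in $\log R$ whose coefficients are convergent Puiseux series. Since $v\ge1$, its leading term is $cR^\kappa(\log R)^\gamma$ with $c>0$, rational $\kappa\ge0$ and integer $\gamma\ge0$. Apply Theorem 2.1. ■

**PROOF OF THEOREM 3.1.1:** The argument is of the kind used by Caponnetto and De Vito (2007). Inner products and adjoints refer to $X$, and $HS$ denotes the Hilbert–Schmidt norm. Let $r_x:\mathbb R^p\to X$ be the adjoint of evaluation at $x$. By assumption iii), $\|r_x\|_{HS}\le C$. Thus $\sum_l\varrho_l^2=\int_Q\|r_x\|_{HS}^2dx<\infty$. It follows that $n(R)=o(R^2)$, and so $\kappa<2$.

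Define

$$\Gamma=E\,r_xr_x^*,\qquad\hat\Gamma=\frac1T\sum_tr_{x_t}r_{x_t}^*,\qquad Z=\frac1T\sum_tr_{x_t}\upsilon_t,\qquad S=(\Gamma+R^{-2})^{-1/2}.$$

Put $g=\hat f-f_o$, so that $\|g\|^2_{Sob}\le4L$. The least squares property gives $\langle\hat\Gamma g,g\rangle\le2\langle Z,g\rangle$. With $\Xi=2\|SZ\|_{Sob}+2L^{1/2}\|S(\Gamma-\hat\Gamma)\|_{HS}$, it follows that

$$\langle\Gamma g,g\rangle\le\Xi\,\|S^{-1}g\|_{Sob}\le\tfrac12\Xi^2+\tfrac12\langle\Gamma g,g\rangle+2LR^{-2}.$$

Both $SZ$ and $S(\Gamma-\hat\Gamma)$ are averages of independent centred terms. Hence

$$E\,\Xi^2\le CT^{-1}E\|Sr_x\|^2_{HS}=CT^{-1}\operatorname{tr}(S\Gamma S).$$

The bounds on the design density give $\langle\Gamma g,g\rangle\ge c\|g\|^2$, and show that the $l$-th eigenvalue of $\Gamma$ is at most $C\varrho_l^2$. Therefore

$$E\|g\|^2\le CR^{-2}+\frac CT\sum_l\min(1,R^2\varrho_l^2).\tag{A.4}$$

The sum is at most $C\sum_{k\ge0}4^{-k}n(2^kR)$. Because $\kappa<2$, this is at most $CR^\kappa(\log R)^\gamma$. Choose $R=(T/(\log T)^\gamma)^{1/(2+\kappa)}$. ■

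**PROOF OF THEOREM 3.2.1:** Only the lower bound remains. Keep the last choice of $R$ and put $n=n(R)$, so that $n/T\asymp R^{-2}$. Let $\psi_1,\dots,\psi_n\in X$ be $L_2$-orthonormal, with $\|f\|_{Sob}\le R\|f\|$ on their span. Let $f_*$ be the centre of a ball of $X$ contained in $\bar{\mathfrak F}$. For $\tau\in\{-1,1\}^n$ put

$$f_\tau=f_*+aT^{-1/2}\sum_l\tau_l\psi_l.$$

Then $\|f_\tau-f_*\|^2_{Sob}\le a^2nR^2/T\le Ca^2$, so all $f_\tau$ lie in $\bar{\mathfrak F}$ for a small fixed $a>0$. If two sign vectors differ in one place, the Kullback–Leibler divergence between the sample distributions is at most $Ca^2$. Assouad's lemma (Tsybakov (2009, Section 2.7)) bounds the minimax risk below by $cn/T\asymp R^{-2}$. ■

**PROOF OF THEOREM 4.1.1:** Put $N=R^{1/m}$ and

$$G_N=\Big\{\xi\in E:\prod_j\max(1,|\xi_j|)\le N\Big\},$$

and write $|G_N|$ for its volume in $E$. If $\zeta\in V_R$, then $\mathrm i\operatorname{Im}\zeta\in V_R$. Thus $v_I(R)=\operatorname{vol}(\pi_IG_N)$. Some $\pi_I$ maps $E$ bijectively onto $\mathbb R^I$, so $v(R)\ge c|G_N|$. Conversely, each $v_I(R)$ is bounded by a constant times the size of a maximal 1-separated subset of $G_N$, and hence by $C|G_{CN}|$. It suffices to prove that $|G_N|\asymp N^d(\log N)^\gamma$ for the stated $d$ and $\gamma$.

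*Upper bound.* Treat each ordering of the coordinates separately, and relabel so that $|\xi_1|\ge\dots\ge|\xi_q|$. Put

$$t_j=\lceil\log_2\max(1,|\xi_j|)\rceil,\qquad s_j=t_j-t_{j+1}\ge0,\qquad S_j=\{1,\dots,j\},$$

with $t_{q+1}=0$. On $G_N$ the integer $h=\sum_jjs_j=\sum_jt_j$ is at most $\log_2N+q$.

Let $I=\{j:e(S_j)>e(S_{j-1})\}$. It has $\dim E$ elements, and it contains the position of the last nonzero coordinate of every nonzero vector of $E$. So $\pi_I$ is injective on $E$. The part of $G_N$ with given $s$ consequently has volume at most

$$C\,2^{\sum_{j\in I}t_j}=C\,2^{\sum_je(S_j)s_j}=C\,2^{dh}\prod_j2^{-(dj-e(S_j))s_j}.$$

Fix $h$ and sum over $s$. The coordinates for which $S_j$ is not a maximizer contribute convergent geometric series. There are at most $\gamma+1$ other coordinates, and they satisfy one linear equation, so they can be chosen in at most $(1+h)^\gamma$ ways. Summing $2^{dh}(1+h)^\gamma$ over $h$ gives the bound.

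*Lower bound.* Let $S_1\subset\dots\subset S_k$ now be a strictly increasing chain of $k=\gamma+1$ maximizers, and put $S_0=\emptyset$. Let $E_l$ consist of the vectors of $E$ supported in $S_l$, so that $\dim E_l=d|S_l|$. Decompose $\xi\in E$ orthogonally as $\xi^{(1)}+\dots+\xi^{(k+1)}$, where $\xi^{(l)}\in E_l\ominus E_{l-1}$ and $\xi^{(k+1)}\in E\ominus E_k$. For integers $t_1\ge\dots\ge t_k\ge0$ consider the set on which

$$2^{t_l-1}<|\xi^{(l)}|\le2^{t_l}\quad(l\le k),\qquad|\xi^{(k+1)}|\le1.$$

These sets are disjoint. Put $h=\sum_l|S_l\setminus S_{l-1}|t_l$. On the set, $|\xi_j|\le C2^{t_l}$ for $j\in S_l\setminus S_{l-1}$, and $|\xi_j|\le1$ for $j\notin S_k$. So the set lies in $G_{C2^h}$, and its volume is at least $c2^{dh}$.

Write $h=\sum_l|S_l|(t_l-t_{l+1})$ with $t_{k+1}=0$. We may choose $k-1$ of these differences freely in $[0,c\log N]$, and then choose the remaining one so that $2^{-q}N\le C2^h\le N$. This gives at least $c(\log N)^\gamma$ disjoint subsets of $G_N$, each of volume at least $cN^d$.

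For a finite union of spaces, $v$ lies between the maximum and the sum of the functions $v$ of its members. ■

**PROOF OF PROPOSITION 4.3.1:** A curve meets $\mathrm i\mathbb R^2$ in a null set, so $v_{\{1,2\}}=0$. A bounded part of $V$, or a branch with $a_j=0$, contributes a bounded amount to $v_{\{j\}}$. On a branch with $a_j>0$, the coordinate $\zeta_j$ takes every value of sufficiently large modulus, and $\omega(\zeta)$ is comparable to $|\zeta_j|^{m(a_1+a_2)/a_j}$. Its contribution to $v_{\{j\}}(R)$ has order $R^{a_j/(m(a_1+a_2))}$. ■

**PROOF OF PROPOSITION 4.4.1:** Let $\iota$ be the vector of ones, and subtract the equal shares $f_*=\iota/q$ from $f$ and from $y$. Then (4.4.1) becomes a homogeneous linear system. Its second set of equations forces $\iota'\zeta=0$ on $V$. Conversely, for any such $\zeta\ne0$ the vector $b=\zeta$ lies in the kernel of the system, and for $\zeta=0$ any $b$ orthogonal to $\iota$ does. Thus $V=\{\zeta:\iota'\zeta=0\}$, and Theorem 4.1.1 gives $d=1-1/q$ and $\gamma=0$.

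The conditions (4.4.2) define a closed convex set, because $f\mapsto(b'f)^2$ is convex for every real $b$. Under (4.4.1) the matrix in (4.4.2) is symmetric and annihilates $\iota$. At $f_*$ it equals $-1/q$ times the identity on $\iota^\perp$. Also $f_*>0$ and $\|f_*\|^2_{Sob}=1/q<L$. Since $m\ge2$, the norm controls $f$ and $Df$ uniformly, so the translated constraint set contains a ball of $X$. Apply Theorems 3.1.1 and 3.2.1. ■

## APPENDIX 2 - LIMITS OF ALGEBRAIC SETS

Fix a nonprincipal ultrafilter on the positive integers. "Almost all $n$" means all $n$ in some member of it. Let $\mathbb K$ be the set of complex sequences, two being identified if they agree for almost all $n$. This is an algebraically closed field containing $\mathbb C$. The classes of bounded sequences form a proper valuation ring $\mathcal O$ of $\mathbb K$. The limit along the ultrafilter is a homomorphism $\lim:\mathcal O\to\mathbb C$, whose kernel is the maximal ideal.

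A set is *definable* if it is described by a first order formula, with parameters in $\mathbb K$, that uses the ring operations and the relation $x\in y\mathcal O$. We use the theorem of Robinson (1956), in the form given by van den Dries (2014): algebraically closed fields with a nontrivial valuation admit elimination of quantifiers in this language. In particular, a statement with parameters in $\mathbb K$ that holds in an algebraically closed valued extension of $\mathbb K$ holds in $\mathbb K$.

The two consequences below are standard. The first is a form of the lifting theorem of tropical geometry (Maclagan and Sturmfels (2015, Section 3.2)), and the second follows from Holly (1995). We prove the versions needed here.

For an ideal $\mathcal J\subset\mathbb K[z_1,\dots,z_q]$, let $\mathcal J_0\subset\mathbb C[z]$ be the ideal obtained by taking limits of the coefficients of the elements of $\mathcal J\cap\mathcal O[z]$.

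**LEMMA 7:** Every zero $a\in\mathbb C^q$ of $\mathcal J_0$ is the limit of a zero of $\mathcal J$ in $\mathcal O^q$.

**PROOF:** Let $\mathcal B=\mathcal O[z]/(\mathcal J\cap\mathcal O[z])$, and let $\mathfrak n$ be the kernel of the homomorphism $\mathcal B\to\mathbb C$ given by $P\mapsto(\lim P)(a)$. Choose a minimal prime $\mathfrak p\subset\mathfrak n$. Its elements are zero divisors, whereas the nonzero elements of $\mathcal O$ are not zero divisors in $\mathcal B$. So $\mathcal O$ imbeds in $\mathcal B/\mathfrak p$.

Let $\mathbb K'$ be an algebraic closure of the fraction field of $\mathcal B/\mathfrak p$. By Chevalley's extension theorem, $\mathbb K'$ has a valuation ring that dominates the localization of $\mathcal B/\mathfrak p$ at $\mathfrak n$. This ring dominates $\mathcal O$, so $\mathbb K'$ is a valued extension of $\mathbb K$. In $\mathbb K'$ the image of $z$ is a zero of $\mathcal J$, and each $z_j-a_j$ lies in the maximal ideal. Since $\mathcal J$ is finitely generated, the existence of such a point is a first order statement. It therefore holds in $\mathbb K$. ■

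**LEMMA 8:** Let $G\subset\mathcal O$ be definable, and suppose its elements have infinitely many different limits. Then $G$ contains every $t\in\mathcal O$ whose limit lies outside some finite subset of $\mathbb C$.

**PROOF:** By elimination of quantifiers, $G$ is a Boolean combination of finitely many conditions $P_1(t)\in P_2(t)\mathcal O$. Each nonzero polynomial that occurs can be written as a nonzero element of $\mathbb K$ times a polynomial $\tilde P\in\mathcal O[t]$ with $\lim\tilde P\ne0$. If $\lim t$ is not a root of any of the polynomials $\lim\tilde P$, then all the $\tilde P(t)$ are units of $\mathcal O$. Each condition therefore has the same truth value for all such $t$. By hypothesis one such $t$ lies in $G$, so all of them do. ■
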